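# Sound Graph Relaxations for Causal Representation Learning with Instantaneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning with instantaneous effects must learn an encoder and a latent causal graph together. Identifiability theorems describe the maximizers of the likelihood over acyclic graphs. In practice, however, methods such as iCITRIS average the log-likelihood over sampled graphs, which may contain cycles. We ask which graph distributions can be used in this way, and find a dichotomy governed by one entropy inequality. If the inequality holds, the loss is at least the entropy of the data, and under standard intervention designs every minimizer is an exact acyclic model. If it fails and interventions are too rare, the loss is unbounded below in every neighborhood of every encoder. At edge probability 1/2, where iCITRIS starts, this happens on every dataset with single-target interventions and six or more variables. Every balanced linear information inequality arises as the condition for some matrix of independent edge probabilities, so by recent results the dichotomy is undecidable. Nevertheless, a closed-form correction repairs every such matrix and gives an unconstrained objective with exactly the intended optimal encoders.

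## 1 Introduction

Causal representation learning aims to recover causal variables and their relations from high-dimensional observations. When effects can occur within one time step, the variables and their graph have to be learned jointly. Lippe et al. (2023) study this setting and propose iCITRIS, which places a differentiable causal discovery method, NOTEARS (Zheng et al., 2018) or ENCO (Lippe et al., 2022), in the prior of an invertible encoder.

Their theory concerns the likelihood of a single acyclic graph. Their algorithm samples edges independently and averages the resulting losses. During the first epochs, the edge probabilities are frozen near 1/2 while the encoder is trained.

On observed variables, a sampled cycle can lower the loss only by the amount of dependence present in the data. In a latent space, the encoder controls this amount. Take a switch and a bulb, and a sampled graph in which each predicts the other. An encoder that writes the same information into both latents is never charged for that information. Whether this pays off on average depends on the graph distribution, so we ask: *which distributions over graphs can an encoder not exploit?*

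We answer this question for arbitrary graph distributions, nonlinear encoders and multidimensional variables. Our contributions are:

- We show that the relaxed loss is a valid bound on all datasets exactly when the graph distribution satisfies an entropy inequality, which we call *soundness*. Otherwise, unless interventions are frequent enough, arbitrarily small changes to any encoder send the loss to $-\infty$ (Theorem 3.2).
- We prove that under standard intervention designs, sound relaxations have no spurious global minimizers (Theorem 3.3).
- We show that soundness of independent edges can express any balanced linear information inequality (Theorem 3.4).
- We give an exact, unconstrained replacement for the acyclicity penalty (Theorem 4.1), and sharp thresholds for the distributions that iCITRIS uses (Section 5).

**Related Work** Later identifiability results for dependent latents also concern exact acyclic models (von Kügelgen et al., 2023; Varıcı et al., 2024; Li et al., 2025; Yamada et al., 2026). Relaxations have been analyzed for observed variables. There, unnormalized scores favor cycles (Ng et al., 2020), and penalty weights generally have to diverge (Wei et al., 2020; Ng et al., 2022). Samplers that first draw an ordering avoid cycles by giving up independent edges (Charpentier et al., 2022).

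The closest mathematical work is on the polytope of parent-set laws of random directed acyclic graphs (DAGs). Jaakkola et al. (2010) and Cussens (2011) introduced its cluster inequalities. Cussens et al. (2017) showed that its valid inequalities that are tight at all complete DAGs correspond to supermodular functions. Soundness keeps those inequalities that come from entropies.

For a fixed cyclic graph, the encoder's strategy resembles the guessing games of Riis (2007). Non-Shannon inequalities are known to matter in these games (Baber et al., 2017) and in related bounds for databases (Abo Khamis et al., 2017). To our knowledge, the effect of a learned encoder on a graph relaxation has not been characterized before.

## 2 Background and Definitions

We first recall the data model of Lippe et al. (2023), and then the loss that their algorithm optimizes. We write $H$ for discrete or differential entropy, and $\mathrm{MI}$ for mutual information.

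### 2.1 Instantaneous Temporal Intervened Sequences

A data point consists of the previous observation $U=X^t$, the intervention targets $I\in\{0,1\}^K$, and the current observation $X=X^{t+1}\in\mathbb R^d$. Any fixed dimension reduction, such as a pretrained autoencoder, has already been applied.

In an instantaneous temporal intervened sequence (iTRIS), $X=h(C)$ for a diffeomorphism $h$. The causal variables $C=(C_1,\dots,C_K)$ have the positive density

$$p(c\mid u,I)=\prod_{i=1}^K q_i^*(c_i\mid u)^{I_i}\;p_i^*(c_i\mid c_{\mathrm{pa}(i)},u)^{1-I_i},\tag{1}$$

where the parent sets form a DAG. Interventions are thus *partially perfect*: they remove instantaneous parents and may keep temporal ones.

Only Theorem 3.3 uses (1). Elsewhere, a **dataset** is any law of $(U,I,X)$ for which $H(X)$ and $H^*=H(X\mid U,I)$ are finite.

### 2.2 The Relaxed Loss

A model has three parts.

- The **encoder** $g$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Its output $Z=g(X)$ is split into nonempty blocks $Z_1,\dots,Z_K$.
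- The **priors** $\phi$ are conditional densities. For each $i$, there is one density $q_i(z_i\mid u)$ for use under interventions, and one density $p_{i,S}(z_i\mid z_S,u)$ for each $S\subseteq[K]\setminus\{i\}$. The prior networks of iCITRIS receive the parent mask as an input, so they can depend on $S$ in this way.
- The **graph distribution** $\mu$ is a law on directed graphs without self-loops. We write $\mu_i(S)$ for the probability that $i$ has parent set $S$.

We write $\mu_P$ for the law in which each edge $j\to i$ appears independently with probability $P_{ji}$, and $\delta_G$ for a point mass. The loss of Algorithms 1 and 2 of Lippe et al. (2023), with binary masks and with the Jacobian term of their likelihood, is

$$\mathcal L(g,\phi,\mu)=-\mathbb E\Big[\log|\det Dg(X)|+\sum_i I_i\log q_i(Z_i\mid U)+\sum_i(1-I_i)\sum_S\mu_i(S)\log p_{i,S}(Z_i\mid Z_S,U)\Big].\tag{2}$$

We consider only models for which $\mathbb E\|Z\|^2<\infty$ and all terms of positive weight in (2) are integrable. We assume that such a model exists, and that for an iTRIS the true model is one.

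For a DAG $G$, the loss $\mathcal L(g,\phi,\delta_G)$ is a negative log-likelihood, so it is at least $H^*$. If equality holds, we call $(g,\phi,G)$ an **exact fit**. Identifiability theorems are statements about exact fits.

iCITRIS also has a residual block without instantaneous parents. We omit it, since it can be treated as a further variable with $I_0\equiv1$.

## 3 Characterizing Sound Graph Relaxations

In this section, we first show how an encoder exploits sampled cycles. We then derive the exact condition that prevents this, and study its consequences and its complexity.

### 3.1 Challenges of Sampled Cycles

Consider three scalar latents, no interventions, and edge probability 1/2. Compose any encoder with a linear map that shrinks the two directions orthogonal to $(1,1,1)$ by a factor $\varepsilon$. This costs $2\log(1/\varepsilon)$ in the Jacobian term.

Each latent now predicts the others up to an error of order $\varepsilon$. A latent with at least one parent therefore gains $\log(1/\varepsilon)$, and on average $9/4$ latents have a parent. The loss is $-\frac14\log(1/\varepsilon)+O(1)$, however entangled the original encoder was.

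This encoder uses a repetition code. To account for all codes, we let arbitrary discrete variables take the place of the latents.

**Definition 3.1.** For finite-valued random variables $Y=(Y_1,\dots,Y_K)$ and intervention rates $r\in[0,1]^K$, let

$$\Delta_{\mu,r}(Y)=\sum_{i=1}^K\Big[r_iH(Y_i)+(1-r_i)\sum_S\mu_i(S)\,H(Y_i\mid Y_S)\Big]-H(Y).$$

The set of **safe rates** is $\mathcal R(\mu)=\{r:\Delta_{\mu,r}(Y)\ge0\text{ for all }Y\}$. The distribution $\mu$ is **sound** if $0\in\mathcal R(\mu)$.

The set $\mathcal R(\mu)$ is closed and convex, and increasing a coordinate of a safe rate keeps it safe. By the chain rule, every distribution over DAGs is sound.

### 3.2 A Dichotomy for the Relaxed Loss

Interventions remove parents and thereby break cycles. Since an encoder can act differently in different regions, the relevant quantity is the local intervention rate $\rho(x)=\mathbb E[I\mid X=x]$.

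**Theorem 3.2.** *Fix a dataset and a graph distribution $\mu$.*

1. *If $\mu$ is sound, then $\mathcal L(g,\phi,\mu)\ge H^*$ for all $g,\phi$.*
2. *If $\Pr(\rho(X)\notin\mathcal R(\mu))>0$, then $\inf_{g',\phi}\mathcal L(g',\phi,\mu)=-\infty$. For every encoder $g$ and every $\varepsilon>0$, this remains true under the constraints*
$$\sup_x\|g'(x)-g(x)\|<\varepsilon,\qquad \Pr\big(g'(X)\ne g(X)\big)<\varepsilon.$$
3. *If $\rho(X)$ lies almost surely in the convex hull of $m$ safe rates, then for all $g,\phi$,*
$$\mathcal L(g,\phi,\mu)\ge H(X)-K\,\mathrm{MI}(X;U,I)-\log m.$$

By convexity, the second case applies whenever $\mathbb E I\notin\mathcal R(\mu)$. An unsound $\mu$ therefore fails on every dataset with sufficiently rare interventions. In that case a low loss says nothing about disentanglement, since every encoder is arbitrarily close to encoders of arbitrarily low loss.

The proof in Appendix A has three steps. First, soundness implies that the averaged prior has total mass at most one. Second, any $Y$ that violates the inequality can be written into the low-order digits of the latents on one small cube. Third, knowing the local rate is worth only a bounded amount to the encoder.

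### 3.3 Identifying the Minimizers

A lower bound does not by itself exclude spurious minimizers that sample cyclic graphs. The next theorem does. Its condition on the design holds, for example, for observational data together with single-target interventions on each variable, and for independent nonconstant targets.

**Theorem 3.3.** *Let the data come from an iTRIS. Suppose that the patterns $J$ with $\Pr(I=J\mid U)>0$ almost surely affinely span $\mathbb R^K$. Let $\mu$ be sound, and let $G_\mu$ consist of the edges that have probability one under $\mu$. If $\mathcal L(g,\phi,\mu)=H^*$, then $G_\mu$ is acyclic and $(g,\phi',G_\mu)$ is an exact fit for suitable priors $\phi'$.*

Suppose that we minimize (2) over a family of sound distributions containing the point masses of all DAGs. The optimal encoders are then precisely those of exact fits. The minimizers with the fewest expected edges are precisely the sparsest exact fits. Any identifiability theorem for exact fits therefore transfers to the relaxed loss.

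### 3.4 Recognizing Sound Edge Probabilities

ENCO enforces $P_{ij}+P_{ji}\le1$, which by Section 3.1 does not ensure soundness. One might look for a complete list of further constraints. The next theorem shows that such a list would contain all linear laws of entropy.

A form $\Phi(Y)=\sum_{\emptyset\ne S\subseteq[n]}c_SH(Y_S)$ is *balanced* if $\sum_{S\ni i}c_S=0$ for every $i$. It is *valid* if it is nonnegative for all finite-valued $Y$.

**Theorem 3.4.** *From a balanced form $\Phi$ with rational coefficients in $n\ge3$ variables, one can compute a rational matrix $P$ on $2^n$ nodes, with $P_{ij}+P_{ji}\le1$, such that $\mu_P$ is sound if and only if $\Phi$ is valid.*

**Corollary 3.5.**

1. *There is a sound $\mu_P$ on 16 nodes whose parent-set laws are not those of any distribution over DAGs.*
2. *No algorithm decides, given a rational matrix $P$, whether $\mathcal L(\cdot,\cdot,\mu_P)$ is bounded below on standard Gaussian data without interventions.*

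Part 1 shows that Theorem 3.3 does not follow from averaging over DAGs. Part 2 uses the recent theorem that validity of integer linear forms in joint entropies is undecidable (arXiv:2612.33121, Theorem 1.2; see also arXiv:2612.24918). No other result here depends on these preprints.

## 4 Learning the Graph with a Sound Relaxation

Although soundness cannot be tested in general, it can be enforced. Adding a finite penalty on $P$ does not help, since Theorem 3.2 gives an infimum of $-\infty$ at fixed $P$. The correction has to grow with the dependence among the latents.

The loss of the empty graph grows in just this way. We therefore define

$$\kappa(P)=\sum_{\ell=2}^K\operatorname{tr}(P^\ell),\qquad \widetilde{\mathcal L}(g,\phi,P)=\frac{\mathcal L(g,\phi,\mu_P)+\kappa(P)\,\mathcal L(g,\phi,\delta_\emptyset)}{1+\kappa(P)}.$$

As in NOTEARS, $\kappa$ counts weighted closed walks, and it vanishes exactly when the support of $P$ is acyclic. Here it sets a mixing weight. Evaluating $\widetilde{\mathcal L}$ takes one extra pass of the prior with all parents masked.

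**Theorem 4.1.** *For every dataset and all $g,\phi,P$, we have $\widetilde{\mathcal L}(g,\phi,P)\ge H^*$. Every exact fit attains equality, with $P$ its adjacency matrix. Conversely, equality implies one of the following:*

1. *$\kappa(P)=0$, and $(g,\phi,G)$ is an exact fit for every $G$ with $\mu_P(G)>0$;*
2. *$(g,\phi,\emptyset)$ is an exact fit, so the data need no instantaneous effects.*

This objective keeps independent edges and needs neither a constraint nor a penalty weight. The guarantee holds for every intervention design.

## 5 Thresholds for iCITRIS

We now apply the theory to the distributions and benchmarks of Lippe et al. (2023). For these, linear maps and Gaussian priors already make the loss diverge.

### 5.1 Linear Maps and Symmetric Distributions

For $\Lambda\subseteq[K]$ and $1\le k<|\Lambda|$, define

$$e(\Lambda,k)=\sum_{i\in\Lambda}(1-\mathbb E I_i)\;\mu_i\big(|S\cap\Lambda|\ge k\big)-(|\Lambda|-k).$$

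Without interventions, $e(\Lambda,k)\le0$ is the cluster inequality of Cussens (2011).

**Proposition 5.1.** *For every encoder $g$, there are invertible matrices $A_\varepsilon$ and Gaussian priors $\phi_\varepsilon$ with linear means such that, as $\varepsilon\to0$,*
$$\mathcal L(A_\varepsilon g,\phi_\varepsilon,\mu)=-e(\Lambda,k)\log(1/\varepsilon)+O(1).$$
*The same holds on any finite sample, with empirical intervention rates.*

For symmetric distributions and equal rates, there is no other obstruction.

**Proposition 5.2.** *Let $\mu$ be invariant under relabeling the nodes, and let $N$ be the number of parents of a node. Then $(t,\dots,t)$ is safe if and only if*
$$K(1-t)\Pr(N\ge k)\le K-k\qquad\text{for }k=1,\dots,K-1.$$

**Corollary 5.3.** *In parts 1–3, all edges are independent and have probability $p$.*

1. *The distribution is sound if and only if $p\le1-K^{-1/(K-1)}$. This threshold is asymptotic to $(\log K)/K$.*
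2. *For fixed $p\in(0,1)$, the smallest safe common rate tends to $p$ as $K\to\infty$.*
3. *If $p=1/2$, $K\ge6$ and each step has at most one target, the loss is unbounded below on every dataset.*
4. *Suppose that three variables have intervention rates summing to less than one. Then the loss plus any finite penalty on the graph parameters is unbounded below, for both the NOTEARS and the ENCO parameterization.*

Thus, in a large system with equal rates, a warm-up at $p=1/2$ is safe only if each variable is intervened on in about half of all frames. Drawing $p$ uniformly from $[0,1]$ for each sampled graph removes the problem. Then $N$ is uniform, and all inequalities of Proposition 5.2 are tight at $t=0$. This is Owen's (1972) description of the predecessors in a random ordering.

### 5.2 The Voronoi and Causal Pinball Benchmarks

Table 1 evaluates $e([K],k)$ at $p=1/2$, using the intervention rates reported by Lippe et al. (2023). A positive entry means that the loss is unbounded below while the graph parameters are frozen. The positive entries stay positive at ENCO's initial edge probability of about $0.49$. Once the graph parameters are free, Corollary 5.3(4) applies to all four rows.

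**Table 1:** Divergence rates at edge probability 1/2.

| Benchmark | $K$ | $\sum_i(1-\mathbb EI_i)$ | Best $k$ | $e([K],k)$ |
|---|---|---|---|---|
| Voronoi | 4 | 10/3 | 1 | −0.083 |
| Voronoi | 6 | 21/4 | 2 | **0.266** |
| Voronoi | 9 | 90/11 | 3 | **0.999** |
| Causal Pinball | 5 | 22/5 | 1 | **0.125** |

## 6 Conclusion and Discussion

We characterized the graph distributions over which a latent log-likelihood can safely be averaged. The condition is an entropy inequality. Independent edges violate it at the usual initialization and make it undecidable in general, but mixing in the empty graph restores the intended optima.

Our results concern the optima of the objective. They do not say that gradient descent finds the diverging encoders within a given training budget, and they are compatible with the good empirical results of iCITRIS. We have not analyzed its auxiliary losses, namely the target classifier and the mutual information regularizer (which is switched off on Causal Pinball). We have also not tested $\widetilde{\mathcal L}$ experimentally.

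Two theoretical cases remain open. Theorem 3.2 does not settle boundedness when the local rates are safe but lie in no safe polytope. We also do not know whether Theorem 3.3 needs its span condition.

## A Proofs

After the preliminaries, we prove Theorem 3.2 in three steps (A.2–A.4). The remaining results follow in the order of the main text.

### A.1 Preliminaries

We repeatedly use Gibbs' inequality: $\mathbb E[-\log p(A\mid B)]\ge H(A\mid B)$ for every conditional density $p$. We also use two published results.

**Moser (1965, Lemma 2).** Let $f$ be a smooth positive function on a cube $Q$, equal to 1 near $\partial Q$, with $\int_Qf=\operatorname{vol}Q$. Then there is a smooth diffeomorphism $T$ of $Q$, equal to the identity near $\partial Q$, such that $f(T(z))\det DT(z)=1$.

**Chan (2003).** Let $\Phi=\sum_Sc_SH(Y_S)$ and $a_i=\sum_{S\ni i}c_S$. Then $\Phi$ is valid if and only if all $a_i\ge0$ and the balanced form $\Phi-\sum_ia_iH(Y_i\mid Y_{[n]\setminus\{i\}})$ is valid.

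The next lemma is a case of Chan's transfer of balanced inequalities to differential entropy.

**Lemma A.1.** *Let $r\in\mathcal R(\mu)$, and let $Z$ have finite second moment and finite differential entropy. Then $\Delta_{\mu,r}(Z)\ge0$, where $\Delta$ is computed with differential entropies.*

*Proof.* The second moment bounds every $H(Z_S)$ from above. Since $H(Z)\le H(Z_S)+H(Z_{S^c})$, all these entropies are finite. Hence

$$\Delta_{\mu,r}(Z)=\sum_i\mathrm{MI}(Z_i;Z_1,\dots,Z_{i-1})-\sum_i(1-r_i)\sum_S\mu_i(S)\,\mathrm{MI}(Z_i;Z_S).$$

The same identity holds for discrete variables. Quantize each block along increasing finite partitions that generate the Borel sets. Each mutual information converges to its finite value for $Z$, and the expression is nonnegative at every stage. ∎

For fixed $u$ and $J\in\{0,1\}^K$, define the averaged prior

$$f_i(z\mid u)=\prod_{S:\,\mu_i(S)>0}p_{i,S}(z_i\mid z_S,u)^{\mu_i(S)},\qquad F_J(z\mid u)=\prod_{i:\,J_i=1}q_i(z_i\mid u)\prod_{i:\,J_i=0}f_i(z\mid u).$$

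With this notation, $\mathcal L=-\mathbb E\log|\det Dg(X)|-\mathbb E\log F_I(Z\mid U)$. We write $\pi$ for the true marginal and conditional densities of $Z$.

### A.2 Theorem 3.2 – Proof Step 1: Sound distributions give a likelihood bound

The following lemma uses the duality between entropy inequalities and integral inequalities (Carlen and Cordero-Erausquin, 2009).

**Lemma A.2.** *If $\mu$ is sound, then $\int F_J(z\mid u)\,dz\le1$ for all $J$ and $u$.*

*Proof.* Let $E_M$ be the set of $z$ with $\|z\|\le M$ at which every density occurring in $F_J$ lies in $[1/M,M]$. Put $a=\int_{E_M}F_J$.

If $a>0$, let $Z'$ have density $F_J1_{E_M}/a$. Since $J\in\mathcal R(\mu)$, Gibbs' inequality and Lemma A.1 give

$$-\mathbb E\log F_J(Z'\mid u)\ge H(Z')+\Delta_{\mu,J}(Z')\ge H(Z')=-\mathbb E\log F_J(Z'\mid u)+\log a.$$

Thus $a\le1$. The sets $E_M$ increase to $\{F_J>0\}$, which proves the claim. ∎

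A change of variables gives

$$\mathcal L-H^*=\mathbb E\log\frac{\pi(Z\mid U,I)}{F_I(Z\mid U)}.\tag{3}$$

By Lemma A.2, this is a relative entropy with respect to a measure of mass at most one. It is nonnegative, and it vanishes only if $F_I(\cdot\mid U)=\pi(\cdot\mid U,I)$ almost everywhere, almost surely. This proves part 1.

### A.3 Theorem 3.2 – Proof Step 2: Violations can be hidden in a small cube

Fix $g$ and $\varepsilon$, and let $Z=g(X)$.

**Choosing the cube.** The complement of $\mathcal R(\mu)$ is the union of the relatively open sets $\{r:\Delta_{\mu,r}(Y)<0\}$, and countably many of them cover it. Hence some $Y$ satisfies $\Pr(\Delta_{\mu,\rho(X)}(Y)<0)>0$. Since $\Delta$ is affine in $r$, the finite signed measure

$$\nu(E)=\mathbb E\big[1\{Z\in E\}\,\Delta_{\mu,I}(Y)\big]=\mathbb E\big[1\{Z\in E\}\,\Delta_{\mu,\rho(X)}(Y)\big]$$

takes a negative value. By regularity it is negative on an open set, and therefore on a dyadic cube.

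Subdividing this cube and using that $Z$ has a density, we obtain a cube $Q=Q_1\times\dots\times Q_K$ with

$$\nu(Q)<0,\qquad\operatorname{diam}Q<\varepsilon,\qquad\Pr(Z\in Q)<\varepsilon.$$

Fix $\delta>0$ such that $\nu(Q)+(K+1)\delta<0$.

**Choosing the code.** Let $\mathcal Y_i$ be the alphabet of $Y_i$, and let $w_n$ be the law of $n$ independent copies of $Y$. Let $\mathcal A_n$ consist of the $y\in\prod_i\mathcal Y_i^n$ with

$$0<w_n(y)\le e^{-n(H(Y)-\delta)},\qquad w_n(y_i\mid y_S)\ge e^{-n(H(Y_i\mid Y_S)+\delta)}\quad\text{for all }i,S.$$

By the law of large numbers, $w_n(\mathcal A_n)\ge1/2$ for large $n$. Hence $|\mathcal A_n|\ge\frac12e^{n(H(Y)-\delta)}$.

Cut $Q_i$ into slabs of equal volume $v_i$, labeled by $\mathcal Y_i^n$. This cuts $Q$ into labeled boxes of volume $v=\prod_iv_i$. Let $\Omega$ be the union of the boxes with labels in $\mathcal A_n$.

**Choosing the priors.** Let $k_{i,S}(\cdot\mid z_S)$ be the density on $Q_i$ with value $w_n(y_i\mid y_S)/v_i$, where $y_i$ and $y_S$ are the labels of $z_i$ and $z_S$. If $y_S$ is undefined or has probability zero, take the uniform density on $Q_i$ instead.

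With $\gamma_i$ the standard Gaussian density on block $i$, set

$$p_{i,S}=\tfrac12(\gamma_i+k_{i,S}),\qquad q_i=p_{i,\emptyset}.$$

**Choosing the encoder.** Let $0<\eta<\operatorname{vol}Q$. Choose two smooth functions:

- $\chi:Q\to(0,1]$, equal to 1 near $\partial Q$, with $\int\chi\le\eta$;
- $\psi:Q\to[0,1]$, compactly supported in the interior of $\Omega$, with $\int\psi\ge\frac12\operatorname{vol}\Omega$.

Put $f=\chi+s\psi$, where $s>0$ is chosen so that $\int f=\operatorname{vol}Q$. Then $f\le3\operatorname{vol}Q/\operatorname{vol}\Omega$.

Let $T$ be Moser's diffeomorphism for $f$, extended by the identity outside $Q$, and put $g'=T\circ g$. This encoder satisfies both closeness constraints. The resulting model meets the integrability conditions of Section 2.2. On $Q$ we have

$$-\log\det DT=\log(f\circ T)\le\log(6\operatorname{vol}Q)-\log v-n(H(Y)-\delta).\tag{4}$$

The set $B=\{z\in Q:T(z)\notin\Omega\}$ has volume $\int_{Q\setminus\Omega}f\le\eta$.

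**Bounding the loss.** Apart from the fixed term $-\log|\det Dg(X)|$, the loss of a data point is $-\log\det DT(Z)-\log F_I(T(Z))$. There are three cases.

- If $Z\notin Q$, it is at most $K\log2-\sum_i\log\gamma_i(Z_i)$. This bound is integrable and does not depend on $n$ or $\eta$.
- If $Z\in B$, it is bounded above by a constant that does not depend on $\eta$. This follows from (4) and $p_{i,S}\ge\gamma_i/2$.
- If $Z\in Q\setminus B$, the label of $T(Z)$ lies in $\mathcal A_n$, so
$$-\log F_I(T(Z))\le K\log2+\log v+n\big(\Delta_{\mu,I}(Y)+H(Y)+K\delta\big).$$
Adding (4) gives the bound $K\log 2+\log(6\operatorname{vol}Q)+n\big(\Delta_{\mu,I}(Y)+(K+1)\delta\big)$.

Let $\eta\to0$ with $n$ fixed. Since $Z$ has a density, $\Pr(Z\in B)\to0$. The constrained infimum is therefore at most

$$c+n\big(\nu(Q)+(K+1)\delta\big),$$

where $c$ does not depend on $n$. Letting $n\to\infty$ proves part 2.

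### A.4 Theorem 3.2 – Proof Step 3: Safe local rates keep the loss bounded

Let $\ell_{i,S}=-\log\pi(Z_i\mid Z_S)$, which is an integrable function of $X$. For any conditional density $p$, Gibbs' inequality and the chain rule for relative entropy give

$$\mathbb E[-\log p(Z_i\mid Z_S,U)\mid U,I]\ge\mathbb E[\ell_{i,S}\mid U,I]-\mathrm{KL}\big(\pi(\cdot\mid U,I)\,\|\,\pi\big).$$

The last term has expectation $\mathrm{MI}(X;U,I)$. The weights of each node in (2) sum to one, so

$$\mathcal L\ge-\mathbb E\log|\det Dg(X)|+\mathbb E\sum_i\Big[I_i\ell_{i,\emptyset}+(1-I_i)\sum_S\mu_i(S)\ell_{i,S}\Big]-K\,\mathrm{MI}(X;U,I).$$

Write $\rho(X)=\sum_{b=1}^m\lambda_b(X)r^b$, with safe rates $r^b$ and measurable convex weights $\lambda_b$. Draw an index $V$ with $\Pr(V=b\mid X)=\lambda_b(X)$. Both $I$ and $r^V$ have conditional mean $\rho(X)$ given $X$, so we may replace $I$ by $r^V$ in the middle term.

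Conditionally on $V=b$, Gibbs' inequality and Lemma A.1 bound this term below by $H(Z\mid V=b)$. Finally,

$$H(Z\mid V)\ge H(Z)-\log m=H(X)+\mathbb E\log|\det Dg(X)|-\log m.$$

This proves part 3. ∎

### A.5 Theorem 3.3 – Proof

**The graph $G_\mu$ is acyclic.** Suppose that it contains a cycle. Put one shared fair bit on the nodes of the cycle, and constants elsewhere. Then $\Delta_{\mu,0}=-\log2$, which contradicts soundness.

**Extending to unobserved patterns.** For every $J\in\{0,1\}^K$, let $F_J^*(\cdot\mid u)$ be the density of $g(h(C))$ when $C$ follows (1) with targets $J$. Since the true graph is acyclic, this is a positive probability density, whether or not $J$ occurs in the data. Its logarithm is affine in $J$.

By the equality case of (3), $F_J=F_J^*$ for all $J$ in the spanning set, for almost every $u$ and $z$. Each coordinate takes both values on that set. Hence all $q_i$ and $f_i$ are positive almost everywhere.

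It follows that $\log F_J-\log F_J^*$ is an affine function of $J$ that vanishes on an affinely spanning set. It therefore vanishes for every $J$, and every $F_J$ has mass one.

**Removing the random edges.** Fix $i$, and let $J$ intervene on all variables except $i$. The weighted inequality of arithmetic and geometric means gives

$$1=\int f_i\prod_{j\ne i}q_j\,dz\le\int\Big(\sum_S\mu_i(S)\,p_{i,S}\Big)\prod_{j\ne i}q_j\,dz=1.$$

Equality forces all $p_{i,S}$ with $\mu_i(S)>0$ to agree with $f_i$ almost everywhere.

If $j\ne i$ is not a parent of $i$ in $G_\mu$, then one of these sets $S$ omits $j$. Averaging $z_j$ against $\gamma_j$ therefore leaves $f_i$ unchanged almost everywhere. Now average $\sum_S\mu_i(S)p_{i,S}$ over all such blocks $z_j$. The result is a conditional density $p_i'$ that conditions only on $u$ and the parents of $i$ in $G_\mu$, and that equals $f_i$ almost everywhere.

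With $\phi'=(q_i,p'_i)_i$, we obtain $\mathcal L(g,\phi',\delta_{G_\mu})=\mathcal L(g,\phi,\mu)=H^*$. ∎

### A.6 Theorem 3.4 and Corollary 3.5 – Proof

**Construction.** Let $\mathcal S=\{S\subseteq[n]:|S|\ge2\}$. Each $i$ belongs to $m=2^{n-1}-1\ge3$ members of $\mathcal S$. Set

$$\eta=\frac{2^{-m}}{2n},\qquad \omega_S=\eta^{|S|}(1-\eta)^{n-|S|}.$$

Choose a rational $\lambda>0$ with $\lambda|c_S|\le\omega_S/2$ for all nonempty $S$. Put $\alpha_S=\omega_S+\lambda c_S$, and write $\alpha_i=\alpha_{\{i\}}$. Since $\omega_S/2\le\alpha_S\le3\omega_S/2$, $\eta\le1/4$ and $(1-\eta)^{n-1}\ge1/2$, we have

$$\alpha_S\le\alpha_i\ \ (i\in S\in\mathcal S),\qquad\eta\le2^m\alpha_i\le1,\qquad\sum_{S\in\mathcal S}\alpha_S+\lambda\sum_S|c_S|\le2n\eta=2^{-m}.\tag{5}$$

The nodes are $W$, $Y_1,\dots,Y_n$, and $A_S$ for $S\in\mathcal S$, which makes $2^n$ in total. The nonzero edge probabilities are:

| Edge | Probability |
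|---|---|
| $Y_i\to W$ | $\eta$ |
| $W\to Y_i$ | $1-2^m\alpha_i$ |
| $W\to A_S$ | $1-\alpha_S$ |
| $A_S\to Y_i$, for $i\in S$ | $1/2$ |

By (5), the probabilities of opposite edges sum to at most one.

Place arbitrary finite-valued variables on the nodes, and abbreviate $\Delta=\Delta_{\mu_P,0}$. As before, $Y_S$ denotes $(Y_i)_{i\in S}$. Let $\mathcal B_i$ be the family of all $2^m$ subsets of $\{S\in\mathcal S:i\in S\}$, and write $A_B=(A_S)_{S\in B}$. Expanding the expected conditional entropies gives

$$\Delta=D+\sum_{S\in\mathcal S}\alpha_S\,\mathrm{MI}(A_S;W)+\sum_i\alpha_i\sum_{B\in\mathcal B_i}\mathrm{MI}(Y_i;W\mid A_B)-\sum_{S\ne\emptyset}\omega_S\,\mathrm{MI}(Y_S;W),\tag{6}$$

where

$$D=\sum_{S\in\mathcal S}H(A_S\mid W)+\sum_i2^{-m}\sum_{B\in\mathcal B_i}H(Y_i\mid W,A_B)-H(A_{\mathcal S},Y\mid W).$$

**Soundness implies validity.** Given $Y$, take $W=Y$ and $A_S=Y_S$. Then $D=0$, and the terms of (6) with $B\ne\emptyset$ vanish. Hence

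$$\Delta=\sum_S(\alpha_S-\omega_S)H(Y_S)=\lambda\Phi(Y).$$

**Validity implies soundness.** We show that $\Delta\ge\lambda\Phi(Y)$ for arbitrary variables on the nodes. Let

$$\tau=\sum_{S\in\mathcal S}H(A_S\mid W)+\sum_iH(Y_i\mid W)-H(A_{\mathcal S},Y\mid W)$$

be the total correlation of the other nodes given $W$. The corresponding quantity for any subfamily lies in $[0,\tau]$.

First, $D$ is the mean of

$$\sum_{S\in\mathcal S}H(A_S\mid W)+\sum_iH(Y_i\mid W,A_{B_i})-H(A_{\mathcal S},Y\mid W)$$

under any coupling of uniformly random sets $B_i\in\mathcal B_i$. This expression is nonnegative by the chain rule, and it equals $\tau$ when all $B_i$ are empty. Coupling the $B_i$ so that they are empty simultaneously gives $D\ge2^{-m}\tau$.

Second, for $S\in\mathcal S$,

$$\begin{aligned}\mathrm{MI}(A_S;W)+\sum_{i\in S}\mathrm{MI}(Y_i;W\mid A_S)&\ge H(A_S,Y_S)-H(A_S\mid W)-\sum_{i\in S}H(Y_i\mid W)\\&\ge\mathrm{MI}(A_S,Y_S;W)-\tau\\&\ge\mathrm{MI}(Y_S;W)-\tau.\end{aligned}$$

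In (6), discard the nonnegative terms with $|B|\ge2$, and use $\alpha_i\ge\alpha_S$ in the terms with $B=\{S\}$. Together with the two bounds above, this yields

$$\Delta\ge\Big(2^{-m}-\sum_{S\in\mathcal S}\alpha_S\Big)\tau+\lambda\sum_Sc_S\,\mathrm{MI}(Y_S;W).$$

Third, $\mathrm{MI}(Y_S;W)=H(Y_S)-\sum_{i\in S}H(Y_i\mid W)+\tau_S$ with $0\le\tau_S\le\tau$. Since $\Phi$ is balanced, the terms $H(Y_i\mid W)$ cancel in the sum over $S$. By (5),

$$\Delta\ge\lambda\Phi(Y)+\Big(2^{-m}-\sum_{S\in\mathcal S}\alpha_S-\lambda\sum_S|c_S|\Big)\tau\ge\lambda\Phi(Y).$$

This proves Theorem 3.4. ∎

**Proof of Corollary 3.5.** For part 1, let $\Phi$ be the inequality of Zhang and Yeung (1998). It is a valid balanced form in four variables that does not follow from Shannon's inequalities. The resulting $\mu_P$ is sound.

If its parent-set laws came from a distribution over DAGs, then $\Delta\ge0$ would follow from Shannon's inequalities. Substituting $W=Y$ and $A_S=Y_S$ would give such a derivation of $\Phi\ge0$, a contradiction.

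For part 2, Theorem 3.2 with $\rho\equiv0$ shows that boundedness is equivalent to soundness. Chan's theorem and Theorem 3.4 reduce the validity of an arbitrary integer linear form to soundness. Validity is undecidable by arXiv:2612.33121, Theorem 1.2. ∎

### A.7 Theorem 4.1 – Proof

Fix $g$ and $\phi$, and write $\xi(G)=\mathcal L(g,\phi,\delta_G)-H^*$. This is nonnegative for every DAG. If $\kappa(P)=0$, all sampled graphs are DAGs and $\widetilde{\mathcal L}-H^*=\mathbb E\,\xi(G)$. This proves the bound and alternative 1 in that case, as well as the claim about exact fits.

Now let $\kappa(P)>0$. For a graph $G$ with $c(G)$ simple directed cycles, choose a set $R$ of at most $c(G)$ nodes that meets every cycle. Let $G^0$ be $G$ without the edges into $R$. For $i\in R$, let $G^i$ consist only of the edges of $G$ into $i$. All these graphs are acyclic.

The loss is a Jacobian term plus one term per node, and each node's term depends on the graph only through its parent set. Comparing the terms node by node gives

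$$\xi(G)+|R|\,\xi(\emptyset)=\xi(G^0)+\sum_{i\in R}\xi(G^i)\ge0.$$

Hence $\xi(G)\ge-c(G)\,\xi(\emptyset)$.

A simple cycle of length $\ell\ge2$ contributes $\ell$ times its probability to $\operatorname{tr}(P^\ell)$. Thus $\mathbb E\,c(G)\le\kappa(P)/2$, and

$$(1+\kappa(P))(\widetilde{\mathcal L}-H^*)=\mathbb E\,\xi(G)+\kappa(P)\,\xi(\emptyset)\ge\tfrac12\kappa(P)\,\xi(\emptyset)\ge0.$$

Equality $\widetilde{\mathcal L}=H^*$ forces $\xi(\emptyset)=0$, which is alternative 2. ∎

### A.8 Proofs for Section 5

**Proposition 5.1.** Let $w\in\mathbb R^\Lambda$ collect the first coordinates of the blocks in $\Lambda$. Let $E\subset\mathbb R^\Lambda$ be the space of evaluations of polynomials of degree less than $k$ at $|\Lambda|$ distinct points, and let $\Pi$ be the orthogonal projection onto $E$.

The map $A_\varepsilon$ replaces $w$ by $w'=\Pi w+\varepsilon(w-\Pi w)$ and fixes all other coordinates. Its determinant is $\varepsilon^{|\Lambda|-k}$.

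Any $k$ coordinates determine a vector of $E$. Thus, if $i\in\Lambda$ and $|S\cap\Lambda|\ge k$, there is a linear form $l_{i,S}$ with $x_i=l_{i,S}(x_{S\cap\Lambda})$ for all $x\in E$. The residual $w_i'-l_{i,S}(w'_{S\cap\Lambda})$ is then $\varepsilon$ times a fixed linear function of $w$.

For such $i$ and $S$, let $p_{i,S}$ model $w_i'$ by $\mathcal N\big(l_{i,S}(w'_{S\cap\Lambda}),\varepsilon^2\big)$. Use standard Gaussians for all other coordinates and all other priors. Each narrow Gaussian contributes $\log\varepsilon$ times its weight $(1-\mathbb EI_i)\mu_i(S)$. The Jacobian contributes $(|\Lambda|-k)\log(1/\varepsilon)$. All remaining terms are $O(1)$, because $Z$ has a finite second moment. The argument applies equally to empirical averages. ∎

**Proposition 5.2.** Following Han (1978), let $a_j$ be the average of $H(Y_i\mid Y_S)$ over all pairs with $i\notin S$ and $|S|=j$. Averaging the chain rule over all orderings gives $\sum_{j=0}^{K-1}a_j=H(Y)$. Conditioning reduces entropy, so $b_k=a_{k-1}-a_k\ge0$. By the symmetry of $\mu$,

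$$\Delta_{\mu,(t,\dots,t)}(Y)=K\big(ta_0+(1-t)\,\mathbb E a_N\big)-\sum_ja_j=\sum_{k=1}^{K-1}b_k\big[K-k-K(1-t)\Pr(N\ge k)\big].$$

This proves sufficiency.

For necessity, take a finite field with at least $K$ elements. Let $Y$ list the values of a uniformly random polynomial of degree less than $k$ at $K$ distinct points. Then $b_k>0$ and all other $b_j$ vanish. ∎

**Corollary 5.3.** In parts 1–3, $N$ is binomial with parameters $K-1$ and $p$.

1. By Proposition 5.2, soundness means that $s_k=\Pr(N<k)-k/K\ge0$ for all $k$. The case $k=1$ reads $(1-p)^{K-1}\ge1/K$, which is the stated bound. Suppose that it holds. The increments $s_{k+1}-s_k=\Pr(N=k)-1/K$ start nonnegative, and by unimodality they change sign at most once. Since $s_0=s_K=0$, every $s_k$ is nonnegative.

2. Let $t<p$, and take $k=\lceil K(t+p)/2\rceil$. Then $\Pr(N\ge k)\to1$, so the inequality of Proposition 5.2 fails for large $K$. Now let $t>p$. The inequalities with $k\le tK$ hold trivially. For $k>tK$, Hoeffding's inequality gives $\Pr(N\ge k)\le1/K$ once $K$ is large, which suffices because $K-k\ge1$.

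3. Here $\sum_i(1-\mathbb EI_i)\ge K-1$ and $\Pr(N\ge2)=1-K2^{1-K}$. Hence $e([K],2)\ge1-K(K-1)2^{1-K}$, which is positive for $K\ge6$. Apply Proposition 5.1.

4. Let $\Lambda$ consist of the three variables. With finite parameters, both parameterizations can give the edges of a directed triangle on $\Lambda$ probabilities arbitrarily close to one. Then $e(\Lambda,1)$ approaches $1-\sum_{i\in\Lambda}\mathbb EI_i>0$. Fix parameters with $e(\Lambda,1)>0$ and apply Proposition 5.1. The penalty stays constant while the loss diverges. ∎
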